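# Exact Conditional Scores from Shared Proposals: A Dimension Threshold for the Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive ensemble conditional score filtering drives $J$ reverse-diffusion particles in $\mathbb R^d$ with one shared ensemble of $M$ weighted proposals. No finite ensemble gives the exact score field of a continuous posterior, but the sampler reads that field at only $J$ points. We ask how many proposals make those $J$ scores exact. Classical moment theory gives the upper bound $Jd+1$, whereas a parameter count suggests about $J$. We show that both orders occur, with an abrupt transition between them. For $3\le J\le d+1$, the worst-case number is exactly $J+1$, and a contracting iteration constructs the ensemble from the conditional means. For every $J\ge d+3$, the number is $\Theta(Jd)$, and it is asymptotic to $Jd$ as $J/d\to\infty$. Two additional particles thus raise the requirement from $d+2$ to at least $d^2/16$. The lower bounds hold on open sets of particle configurations. We also show that proposals confined to the convex hull of the posterior support may need to number $(J-3)d+1$, and that $J+1$ proposals typically suffice for exponentially many particles when the posterior is log-concave and well conditioned.

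## 1 Introduction

Ensemble filters represent a high-dimensional posterior by a small number of states. When those states are drawn in advance and then reweighted, the number required can grow exponentially with the dimension (Snyder et al., 2008). Training-free score filters use the ensemble to build a score, and obtain the analysis ensemble by reverse diffusion (Bao et al., 2024).

The Adaptive Ensemble Conditional Score Filter, or AECSF (Anonymous, 2026), separates the $J$ reverse particles from the $M$ proposals that supply their scores. All particles share the proposals, whose locations and weights may depend on the current particles. Its main experiments take $M=J$, including $M=J=20$ in dimension $10{,}000$. Its analysis proves consistency as $M\to\infty$ relative to a numerical reference. It also shows that the score is exact everywhere only when the proposal measure equals the tempered target.

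Exactness everywhere is more than one reverse step uses. This leads to our question: *how many shared proposals are needed to give all $J$ current particles their exact scores?* Assigning one proposal to each conditional mean does not solve the problem, because every particle puts weight on every proposal. The location of a proposal determines both the value being averaged and the $J$ weights it receives.

Let $M^*(J,d)$ denote the worst-case answer, defined in Section 3. Our contributions are:

- We prove that $M^*(J,d)=J+1$ for $3\le J\le d+1$. One central proposal and $J$ inflated, corrected conditional means suffice. The choice $M=J$ is one short.
- We prove that $M^*(J,d)=\Theta(Jd)$ for all $J\ge d+3$, with leading constant one as $J/d\to\infty$. The quadratic lower bound at $J=d+3$ has an explicit instance that tolerates inverse-polynomial errors.
- We show that the saving below the threshold can require proposals outside the convex hull of the posterior support. For well-conditioned log-concave posteriors, the saving extends with high probability to exponentially many particles.

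## 2 Related Work

**Moment problems and cubature.** Richter's theorem states that the integrals of $n$ integrable functions against a positive measure are reproduced by a positive measure with at most $n$ atoms (Richter, 1957; see di Dio & Kummer, 2021, Theorem 2.2). It gives $Jd+1$ proposals, the best previous bound we know for our problem. The same convex geometry bounds the support of mixture maximum-likelihood estimators, which involve density values rather than gradients (Lindsay, 1983). For polynomial moments, Riener & Schweighofer (2018) and di Dio & Kummer (2021) obtain lower bounds from nonnegative functions vanishing on a grid. Appendix C.4 adapts their idea. That argument needs several queries per coordinate, so locating the threshold requires a different construction.

**Mixture approximation and attention compression.** Calafiore et al. (2020) approximate convex data by log-sum-exp functions with adjustable temperature. Ma et al. (2024) approximate whole densities by finite Gaussian mixtures. Our problem is gradient interpolation at a fixed temperature, or equivalently compression of softmax attention whose keys equal its values. Recent attention results concern approximation for all bounded queries (Liberty et al., 2026), fitting on reference queries (Zweiger et al., 2026), and exact representation on open domains (Usami et al., 2026). If values may differ from keys, $J$ atoms fit any $J$ distinct queries by solving a linear system. The threshold here comes from the tie between keys and values.

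**Divergences and deterministic ensembles.** Harremoës & Vajda (2011) show that the two directed Kullback–Leibler divergences of a pair of distributions can take any positive values. Our upper bound uses the same freedom to change a divergence through an event of small probability. Its layout resembles the sigma points of Julier & Uhlmann (2004), which match the moments of a single distribution.

## 3 Shared-Proposal Problem and Exponential-Tilt Formulation

Let $d\ge2$, and let the posterior $\pi$ be any probability measure on $\mathbb R^d$. Fix a noise level $a,\sigma>0$, with $Z\sim\pi$ and $X\mid Z\sim\mathcal N(aZ,\sigma^2I)$. By Tweedie's identity (Efron, 2011), the score of $X$ is $(aD(x)-x)/\sigma^2$, where $D(x)=\mathbb E[Z\mid X=x]$. AECSF replaces $D(x_j)$ by

$$
\widehat D(x_j)=\sum_{m=1}^M c_{jm}z_m,\qquad 
c_{jm}\propto W_m\,g(z_m)^{1-\rho}e^{-\|x_j-az_m\|^2/(2\sigma^2)},\qquad \sum_m c_{jm}=1. \tag{1}
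$$

Here $z_m$ are the proposals, $W_m>0$ their weights, $\rho$ the tempering level, and $g$ the likelihood, assumed positive and finite. We call the ensemble *exact* if $\widehat D(x_j)=D(x_j)$ for all $j\le J$.

Define $M^*(J,d)$ as the least $M$ such that, for every $\pi$ and Lebesgue-almost every $(x_1,\dots,x_J)$, an exact ensemble with at most $M$ proposals exists. After an Euler–Maruyama step, the reverse particles have a positive joint density. They therefore avoid null sets almost surely and enter each nonempty open set with positive probability.

For a positive measure $\lambda$, write

$$
F_\lambda(\theta)=\log\int e^{\theta\cdot z}\,\lambda(\mathrm dz),\qquad 
P_{\lambda,\theta}=e^{\theta\cdot z-F_\lambda(\theta)}\lambda,\qquad 
D_\lambda(\theta)=\int z\,P_{\lambda,\theta}(\mathrm dz).
$$

Introduce the *queries* $\theta_j=ax_j/\sigma^2$ and the measures

$$
\mu=e^{-a^2\|z\|^2/(2\sigma^2)}\pi,\qquad 
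\nu=\sum_m W_m\,g(z_m)^{1-\rho}e^{-a^2\|z_m\|^2/(2\sigma^2)}\delta_{z_m}. \tag{2}
$$

Exactness then reads

$$
D_\nu(\theta_j)=D_j:=D_\mu(\theta_j),\qquad j=1,\dots,J. \tag{3}
$$

Up to an irrelevant constant factor, every finitely supported positive measure can serve as $\mu$ or as $\nu$. Applying Richter's theorem to the constant function and the coordinates of $(z-D_j)e^{\theta_j\cdot z}$ gives $M^*(J,d)\le Jd+1$.

## 4 Minimal Exact Proposal Ensembles

### 4.1 Anchored proposals

Call $z_0\in\mathbb R^d$ an *anchor* for the data $(\theta_j,D_j)$ if

$$
\gamma:=\min_{j\ne k}\,(\theta_j-\theta_k)\cdot(D_j-z_0)>0. \tag{4}
$$

Finding an anchor is a linear feasibility problem. Under (4), a distant proposal in the direction $D_j-z_0$ can be made visible to particle $j$ and almost invisible to the others. Algorithm 1 removes the remaining interaction. Proposition B.1 shows that its error at least halves at each iteration.

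**Algorithm 1** Exact ensemble with $J+1$ proposals

> **Require:** Queries $\theta_j$, conditional means $D_j$, and an anchor $z_0$.
>
> 1. Set $b_j=D_j-z_0$, $R=\max_j\|b_j\|$, and $\Theta=\max_{j,k}\|\theta_j-\theta_k\|$.
> 2. Choose $t>1$ with $e^{t\gamma/2}\ge 2J\,[1+3tR\Theta(1+1/\gamma)]$.
> 3. Starting from $\zeta_j=tb_j$, iterate simultaneously
> $$\zeta_j\leftarrow T_j(\zeta):=tb_j+\sum_{k\ne j}e^{-(\theta_k-\theta_j)\cdot\zeta_k}(b_j-\zeta_k).$$
> 4. At the fixed point, **return** $\nu=(t-1)\delta_{z_0}+\sum_k e^{-\theta_k\cdot\zeta_k}\delta_{z_0+\zeta_k}$, and recover $W$ from (2).

### 4.2 Exactness below the threshold

**Theorem 1 (optimal size below the threshold).** If $3\le J\le d+1$, then
$$M^*(J,d)=J+1.$$
If $\pi$ is not supported on a hyperplane, $J+1$ proposals suffice at every affinely independent configuration.

The anchor is the slope of an affine function interpolating $F_\mu$ at the queries (Appendix B.2). Necessity is proved in Appendix C.1. Consequently, when $J\le d+1$ and the initial particles have a joint density, $J+1$ proposals chosen anew at each step almost surely reproduce the entire exact-score Euler–Maruyama trajectory.

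The inflation in Algorithm 1 can place proposals where the posterior has no mass. This cannot be avoided in general.

**Proposition 2 (confined proposals).** For every $J\ge4$, there are a finitely supported posterior and a nonempty open set of configurations on which every exact ensemble in $\operatorname{conv}(\operatorname{supp}\pi)$ has at least $(J-3)d+1$ proposals.

Appendix C.5 gives the proof.

### 4.3 Exactness above the threshold

An ensemble has $M(d+1)-1$ parameters, and (3) consists of $Jd$ equations. This count suggests $M\approx J$ for every $J$. It fails by a factor of order $d$ just above the threshold.

**Theorem 3 (optimal order above the threshold).** If $J\ge d+3$, then

$$
M^*(J,d)\ \ge\ \max\Big\{\lceil d/4\rceil^2,\ \ d\big(J-4d\lceil J^{1/d}\rceil-2\big)+1\Big\}. \tag{5}
$$

In particular, $cJd\le M^*(J,d)\le Jd+1$ for an absolute constant $c>0$. Moreover, $M^*(J,d)/(Jd)\to1$ as $J/d\to\infty$, uniformly in $d\ge2$.

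The first bound uses the two affine dependences among $d+3$ queries. Each dependence forces the proposals to divide into $N=\lceil d/4\rceil$ types, and the scores then force all $N^2$ pairs of types to occur. The posterior is uniform on $N^2$ points in the ball of radius two. At explicit queries of polynomial norm, every smaller ensemble makes a conditional-mean error above $10^{-8}N^{-11}$. Appendices C.2–C.4 prove the theorem.

For regular posteriors, difficult configurations are rare.

**Proposition 4 (log-concave posteriors).** Let $\pi\propto e^{-V}$, where $V\in C^2$ and $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ with $\alpha>0$. At any noise level, draw $x_1,\dots,x_J$ independently from the law of $X$. An exact ensemble with at most $J+1$ proposals exists with probability at least
$$1-J(J-1)(1+\kappa^{-2})^{-d/2}.$$

Appendix B.3 gives the proof.

## 5 Examples

Table 1 evaluates the bounds at sizes used in the AECSF experiments.

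**Table 1:** Proposals needed for exact scores. Entries are worst cases over posteriors, not measurements on the benchmarks.

| Benchmark size | $d$ | $J$ | Richter upper bound | Lower bound, confined proposals | $M^*(J,d)$ |
|---|---|---|---|---|---|
| Gaussian | 128 | 20 | 2,561 | 2,177 | 21 |
| Kuramoto–Sivashinsky | 1,024 | 160 | 163,841 | 160,769 | 161 |
| Lorenz–96 | 10,000 | 20 | 200,001 | 170,001 | 21 |

All three sizes lie below the threshold. In dimension $1{,}024$, the worst case for $1{,}025$ particles is exactly $1{,}026$ proposals. For $1{,}027$ particles, it is at least $65{,}536$.

## 6 Discussion and Conclusion

While $J\le d+1$, a shared ensemble needs about one proposal per reverse particle to represent all their scores. From $J=d+3$ onward, it needs order $d$ proposals per particle in the worst case. Thus, when the state dimension exceeds the particle count and $M\ge J+1$, the form of estimator (1) imposes no error. Any score error comes from how the proposals and weights are chosen. Proposition 2 shows that an exact small ensemble may look very different from a posterior sample.

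These results concern representation. Algorithm 1 takes the conditional means as input and does not make them cheaper to estimate. The lower bounds concern exact or high-accuracy scores, rather than a fixed relative error. We have not determined the order of $M^*$ at the single value $J=d+2$.

## AI Use Statement

This manuscript, including its proofs, was produced by an AI system.

## Reproducibility Statement

The appendices contain all proofs. No claim relies on a numerical experiment.

## A Divergence Identities and Notation

The definition of $P_{\lambda,\theta}$ gives

$$
\mathrm{KL}(P_{\lambda,\theta}\|P_{\lambda,\theta'})=(\theta-\theta')\cdot D_\lambda(\theta)-F_\lambda(\theta)+F_\lambda(\theta'). \tag{6}
$$

For $\mathrm{SKL}(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$, it follows that

$$
\mathrm{SKL}(P_{\lambda,\theta},P_{\lambda,\theta'})=(\theta-\theta')\cdot\big(D_\lambda(\theta)-D_\lambda(\theta')\big). \tag{7}
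$$

For positive probability vectors, $\mathrm{KL}(p\|q)=\sum_m\psi(p_m,q_m)$, where $\psi(u,v)=u\log(u/v)-u+v\ge0$. As a function of $u$, $\psi$ decreases on $(0,v]$ and increases on $[v,\infty)$. We also use

$$
\psi(u,v)\le2\psi(v,u)\qquad\text{whenever } v\ge u/2. \tag{8}
$$

For $u/2\le v\le u$, Taylor's theorem puts both $\psi(u,v)$ and $\psi(v,u)$ between $(u-v)^2/(2u)$ and $(u-v)^2/(2v)$. For $v\ge u$, we have $\psi(v,u)-\psi(u,v)=(u+v)\log(v/u)-2(v-u)\ge0$.

## B Construction of Exact Ensembles

### B.1 The fixed point

**Proposition B.1 (anchored interpolation).** For any data $(\theta_j,D_j)$ with an anchor, Algorithm 1 converges, and its output satisfies $D_\nu(\theta_j)=D_j$ for all $j$.

*Proof.* Put $E_{jk}=e^{-(\theta_k-\theta_j)\cdot\zeta_k}$, so that $E_{jj}=1$. The returned measure satisfies
$$
D_\nu(\theta_j)=z_0+\frac{\sum_kE_{jk}\zeta_k}{t-1+\sum_kE_{jk}}.
$$
Hence exactness is equivalent to $\zeta=T(\zeta)$.

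Let $r=\gamma/(2\Theta)\le R/2$, and consider the closed convex set where $\max_j\|\zeta_j-tb_j\|\le r$. On this set, for $k\ne j$,
$$
E_{jk}\le e^{-t\gamma+\gamma/2}\le e^{-t\gamma/2},\qquad \|b_j-\zeta_k\|\le3tR .
$$
The choice of $t$ gives $\|T_j(\zeta)-tb_j\|\le3JtRe^{-t\gamma/2}\le r$, so $T$ preserves the set. In the norm $\max_j\|\cdot\|$, its derivative is bounded by $Je^{-t\gamma/2}(1+3tR\Theta)\le1/2$. The contraction principle completes the proof. ∎

### B.2 Upper bound in Theorem 1

If the queries are affinely independent, choose $z_0\in\mathbb R^d$ and $c\in\mathbb R$ with $\theta_j\cdot z_0+c=F_\mu(\theta_j)$ for all $j$. By (6),
$$
(\theta_j-\theta_k)\cdot(D_j-z_0)=\mathrm{KL}(P_{\mu,\theta_j}\|P_{\mu,\theta_k}).
$$
This is positive unless $(\theta_j-\theta_k)\cdot Z$ is almost surely constant. That exception never occurs for $j\ne k$ if $\pi$ is not supported on a hyperplane. For any $\pi$ other than a point mass, it occurs only on a null set of queries. Since almost every configuration with $J\le d+1$ is affinely independent, Proposition B.1 applies. A point mass needs one proposal. ∎

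### B.3 Proof of Proposition 4

If a probability density $e^{-U}$ satisfies $\alpha'I\preceq\nabla^2U\preceq\beta'I$ with $\alpha'>0$, its covariance lies between $I/\beta'$ and $I/\alpha'$. These are the Cramér–Rao inequality and the inequality of Brascamp & Lieb (1976). Thus $C(x)=\operatorname{Cov}(Z\mid X=x)$ satisfies
$$
(\kappa\alpha+a^2/\sigma^2)^{-1}I\preceq C(x)\preceq(\alpha+a^2/\sigma^2)^{-1}I .
$$
Let $e^{-U}$ now be the density of $X$. Differentiation gives $\nabla D=a\sigma^{-2}C$ and $\nabla^2U=\sigma^{-2}I-a^2\sigma^{-4}C$. Therefore
$$
I/v_+\preceq\nabla^2U\preceq I/v_-,\qquad v_+=\sigma^2+\frac{a^2}{\alpha},\qquad v_-=\sigma^2+\frac{a^2}{\kappa\alpha}\ge\frac{v_+}{\kappa}.
$$

Set $\bar x=\mathbb EX$, $h_j=x_j-\bar x$, and $z_0=D(\bar x)$. Integrating $\nabla D$ along a segment gives $b_j=H_jh_j$, with $H_j$ positive definite and of condition number at most $\kappa$. Hence $h_j\cdot b_j\ge\kappa^{-1/2}\|h_j\|\|b_j\|>0$ almost surely.

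The covariance upper bound, applied to linear tilts of $X$, gives $\mathbb Ee^{u\cdot h_k}\le e^{v_+\|u\|^2/2}$. Conditioning on $x_j$ and using Chernoff's bound, we obtain for $k\ne j$
$$
\Pr(h_k\cdot b_j\ge h_j\cdot b_j)\le\varphi\Big(\frac1{\kappa v_+}\Big),\qquad\varphi(s):=\mathbb Ee^{-s\|X-\bar x\|^2/2}.
$$
The covariance lower bound for the density proportional to $e^{-U(x)-s\|x-\bar x\|^2/2}$ gives $(\log\varphi)'(s)\le-d/[2(s+1/v_-)]$. Thus $\varphi(s)\le(1+sv_-)^{-d/2}$. Each ordered pair therefore violates (4) with probability at most $(1+\kappa^{-2})^{-d/2}$. A union bound and Proposition B.1 finish the proof. ∎

## C Lower Bounds

### C.1 Lower bound in Theorem 1

Fix affinely independent queries, with indices taken modulo $J$. We can choose $D_j$ so that $B_{jk}=(\theta_j-\theta_k)\cdot D_j$ satisfies

$$
B_{j,j+1}>1,\qquad 0<B_{jk}<\frac1{8J^2}\quad(k\ne j,\,j+1). \tag{9}
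$$

The origin is an anchor, so Proposition B.1 supplies a measure $\mu$ with these means. For this $\mu$, the inequalities (9) persist on an open set of queries.

At any such queries, suppose $\nu$ is exact and has at most $J$ atoms. Write $c_{jm}$ for its conditional weights, $f_j=F_\nu(\theta_j)$, and $\eta=1/(8J)$. By (6),
$$
\mathrm{KL}_{jk}:=\sum_m\psi(c_{jm},c_{km})=B_{jk}-f_j+f_k\ge0 .
$$
Since $J\ge3$, this gives $f_{j+1}-f_j\le B_{j+1,j}<\eta/J$. Summing along the cycle yields $|f_j-f_k|\le(J-1)\eta/J$. Hence
$$
\mathrm{KL}_{j,j+1}\ge1-\eta,\qquad\mathrm{KL}_{jk}\le\eta\quad(k\ne j+1).
$$

For each $k$, some atom $m_k$ has weights $u_i=c_{i,m_k}$ with $\psi(u_k,u_{k+1})\ge(1-\eta)/J>2\eta$. Since $\psi(u_{k+1},u_k)\le\eta$, inequality (8) forces $u_{k+1}<u_k/2$. It follows that
$$
\eta\ge\psi(u_k/2,u_k)>u_k/7 .
$$
If $u_j\ge u_k$ for some $j\ne k$, then $\mathrm{KL}_{j,k+1}\ge\psi(u_j,u_{k+1})>2\eta$, which is impossible. So $k$ is the unique maximizer of $i\mapsto c_{i,m_k}$.

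The atoms $m_1,\dots,m_J$ are therefore distinct and exhaust the ensemble. All conditional weights are below $7\eta$, giving $1=\sum_mc_{1m}<7/8$, a contradiction. ∎

### C.2 Stability under perturbation

Proposals can escape to infinity, so exactness need not survive limits. A one-sided condition does. Call $\nu$ *$\varepsilon$-dominated* by the data $(\theta_j,D_j)$ if

$$
(\theta_j-\theta_k)\cdot\big(D_\nu(\theta_j)-D_j\big)\le\varepsilon\|\theta_j-\theta_k\|\qquad\text{for all } j,k. \tag{10}
$$

We say *dominated* when $\varepsilon=0$. Conditional-mean errors of norm at most $\varepsilon$ imply (10).

**Proposition C.1 (limits of exact ensembles).** Suppose the queries affinely span $\mathbb R^d$, and no measure with at most $M$ atoms is dominated by $(\theta_j,D_j)$. Then no sufficiently close data admit an exact measure with at most $M$ atoms.

*Proof.* Otherwise, take $\nu_n$ exact for data $(\theta^n_j,D^n_j)\to(\theta_j,D_j)$. List its atoms as $z^n_1,\dots,z^n_M$, splitting atoms if necessary, and let $c^n_{jm}$ be its conditional weights. Scale $\nu_n$ so that $f^n_j=F_{\nu_n}(\theta^n_j)$ has $f_1^n=0$.

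Nonnegativity in (6) bounds every difference $f^n_j-f^n_k$ from above. Hence all $f^n_j$, and all pairwise divergences, are bounded. Along a subsequence, $f^n_j\to f_j$ and $c^n_{jm}\to c_{jm}$.

Each column $(c_{jm})_j$ is either zero or entirely positive, since otherwise some $\psi(c^n_{jm},c^n_{km})$ would diverge. For a positive column,
$$
(\theta^n_j-\theta^n_1)\cdot z^n_m=\log(c^n_{jm}/c^n_{1m})+f^n_j
$$
converges for all $j$. The spanning assumption then gives $z^n_m\to z_m$.

Let $\nu=\sum_m c_{1m}e^{-\theta_1\cdot z_m}\delta_{z_m}$, summed over positive columns. It has conditional weights $c_{jm}$, and $F_\nu(\theta_j)=f_j$. The omitted columns contributed nonnegative terms to each divergence, so (6) yields
$$
(\theta_j-\theta_k)\cdot D_\nu(\theta_j)-f_j+f_k\le(\theta_j-\theta_k)\cdot D_j-f_j+f_k .
$$
Thus $\nu$ is dominated, a contradiction. ∎

Because $D_\mu$ is continuous, a lower bound for dominated measures at one spanning configuration gives a lower bound on $M^*$. It also survives convolution of $\pi$ with a sufficiently narrow Gaussian, as does (9). The lower bounds in Theorems 1 and 3 therefore hold even for posteriors with smooth positive densities.

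### C.3 A quadratic lower bound with $d+3$ queries

Let $N\ge2$, $C=N-1+e^{-1}$, and $\Delta=(1-e^{-1})/C$. Define probability vectors $v^1,\dots,v^N\in\mathbb R^N$ by
$$
v^i_j=C^{-1}e^{-\mathbf 1\{i=j\}}=C^{-1}-\Delta\mathbf 1\{i=j\}.
$$

**Proposition C.2 (all pairs of types occur).** Let $\delta=10^{-7}N^{-10}$. Suppose $p_1,\dots,p_N,q_1,\dots,q_N$ are positive probability vectors on $M$ points such that, for all $j,k$,

$$
\mathrm{SKL}(p_j,p_k),\ \mathrm{SKL}(q_j,q_k)\le2\Delta+\delta, \tag{11}
$$
$$
\sum_m\min_jp_{jm},\ \ \sum_m\min_kq_{km}\le\frac N{eC}+\delta, \tag{12}
$$
$$
\mathrm{SKL}(p_j,q_k)\le2\Delta(1-1/N)+\delta. \tag{13}
$$

Then $M\ge N^2$.

*Proof.* **Assigning types.** On the simplex, let
$$
\Psi(v)=\sum_j\Big(v_j-\frac1N\Big)\log v_j=\frac1N\sum_{j<k}(v_j-v_k)\log\frac{v_j}{v_k}.
$$
We have $\Psi(v^i)=(N-1)\Delta/N$. The coordinates of $\nabla\Psi(v^i)$ are equal, except that the $i$th is smaller by $b=1+(e-1)C/N\le e$. Convexity of $-\log$ and Pinsker's inequality give

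$$
\Psi(v)+bv_i-\frac{(N-1)\Delta}N-\frac b{eC}\ \ge\ \mathrm{KL}(v\|v^i)\ \ge\ \tfrac12\|v-v^i\|_1^2. \tag{14}
$$

Put $U_m=\sum_jp_{jm}$, so that $\sum_mU_m=N$, and let $i(m)$ minimize $j\mapsto p_{jm}$. Apply (14) with $v=p_{\cdot m}/U_m$ and $i=i(m)$, multiply by $U_m$, and sum over $m$. By (11) and (12), the left side sums to at most $((N-1)/2+e)\delta\le2N\delta$. For $\tilde p_{jm}=U_mv_j^{i(m)}$, Cauchy–Schwarz now gives

$$
\sum_{j,m}|p_{jm}-\tilde p_{jm}|\le\eta:=2N\sqrt\delta. \tag{15}
$$

Define $V_m$, $l(m)$, and $\tilde q_{km}=V_mv_k^{l(m)}$ from the $q_k$ in the same way. They obey the same bound. The *type* of $m$ is $(i(m),l(m))$.

**Comparing $U$ and $V$.** Let $\omega(h)=h+1-e^{-h}$. Tangent planes to the convex homogeneous function $(u-v)\log(u/v)$ give, for every real $h$,

$$
(u-v)\log\frac uv\ \ge\ u\,\omega(h)+v\,\omega(-h)=(u-v)h+(1-e^{-h})(u-ve^h). \tag{16}
$$

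Let $\tau_m$ be $\log(U_m/V_m)$ clipped to $[-1,1]$, and set
$$
\chi_{jkm}=\mathbf 1\{l(m)=k\}-\mathbf 1\{i(m)=j\},\qquad h_{jkm}=\tau_m+\chi_{jkm}.
$$
Then $\log(\tilde p_{jm}/\tilde q_{km})=\log(U_m/V_m)+\chi_{jkm}$. At $(u,v,h)=(\tilde p_{jm},\tilde q_{km},h_{jkm})$, the last product in (16) is nonnegative: it vanishes without clipping, and with clipping both factors have the weak sign of $\tau_m$.

Apply the inequality in (16) to $p_{jm},q_{km}$, and then replace them by $\tilde p_{jm},\tilde q_{km}$ in the middle expression. Since $|\omega|<9$ on $[-2,2]$, (13) and (15) give

$$
Q_{jk}:=\sum_m(\tilde p_{jm}-\tilde q_{km})h_{jkm}\le2\Delta(1-1/N)+\eta_1,\qquad\eta_1:=\delta+18\eta. \tag{17}
$$

Direct summation, using $1-N/(eC)=(N-1)\Delta$, shows that
$$
\sum_{j,k}Q_{jk}=N\sum_m(U_m-V_m)\tau_m+2N(N-1)\Delta .
$$
Thus $\sum_m(U_m-V_m)\tau_m\le N\eta_1$. Each summand is at least $(U_m-V_m)^2/(U_m+V_m)$, so Cauchy–Schwarz yields
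$$
\sum_m|U_m-V_m|\le\eta_2:=N\sqrt{2\eta_1}.
$$

**Excluding a missing type.** We have
$$
\tilde p_{jm}-\tilde q_{km}=\Delta U_m\chi_{jkm}+(U_m-V_m)v_k^{l(m)}.
$$
Also $v_k^{l(m)}\le2\Delta$, $(U_m-V_m)\tau_m\ge0$, and $U_m|\tau_m|\le2|U_m-V_m|$. The last bound follows from $|\tau_m|\le1$ if $V_m\le U_m/2$, and from the mean value theorem otherwise. Consequently,
$$
Q_{jk}\ge\Delta\sum_mU_m\chi_{jkm}^2-4\Delta\eta_2 .
$$
Since $\sum_m\tilde p_{jm}=1+\Delta-\Delta\sum_{i(m)=j}U_m$, (15) gives $\Delta\sum_{i(m)=j}U_m\ge\Delta-\eta$. Likewise, $\Delta\sum_{l(m)=k}V_m\ge\Delta-\eta$.

If type $(j,k)$ is missing, then $\chi_{jkm}^2=\mathbf 1\{i(m)=j\}+\mathbf 1\{l(m)=k\}$ for all $m$. Hence $Q_{jk}\ge2\Delta-2\eta-5\Delta\eta_2$, and (17) implies
$$
2\Delta/N\le\eta_1+2\eta+5\Delta\eta_2 .
$$
Our choice of $\delta$ gives $\eta_1+2\eta<0.013N^{-4}<\Delta/N$ and $\eta_2<1/(5N)$, a contradiction. All $N^2$ types therefore occur. ∎

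**Proposition C.3 (an explicit instance).** Let $N=\lceil d/4\rceil\ge2$ and $\varepsilon=10^{-8}N^{-11}$. There are $d+3$ affinely spanning queries, of norm at most $2+1/\varepsilon$, and a posterior uniform on $N^2$ points of norm below two, for which every $\varepsilon$-dominated measure has at least $N^2$ atoms.

*Proof.* First take $d=4N-3$. Let $H=\{y\in\mathbb R^N:\sum_jy_j=0\}$ and $\bar e_i=e_i-\mathbf 1/N$. Identify $\mathbb R^d$ isometrically with $H^4\times\mathbb R$, and write $z=(y,w,y',w',r)$. Let $\pi$ be uniform on
$$
z_{il}=(\bar e_i,\bar e_i,\bar e_l,\bar e_l,0),\qquad1\le i,l\le N .
$$
These points have equal norm, so $\mu\propto\pi$. With $L=1/\varepsilon$, take the following $4N=d+3$ queries, written as linear forms in $z$:
$$
\alpha_j=-y_j,\qquad\alpha_j^*=-y_j-Lw_j,\qquad\beta_k=r-y'_k,\qquad\beta_k^*=r-y'_k-Lw'_k .
$$
Their differences span all linear forms. If $d>4N-3$, pad the atoms with zeros and add the query $\alpha_1+e$ for each new coordinate vector $e$. There are again $d+3$ spanning queries.

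Let $\nu$ be $\varepsilon$-dominated, and put $p_j=P_{\nu,\alpha_j}$ and $q_k=P_{\nu,\beta_k}$. The corresponding tilts of $\mu$ give $z_{il}$ the masses $v^i_j/N$ and $v^l_k/N$. Their symmetrized divergences equal $2\Delta$ for distinct members of one family, and $2\Delta(1-1/N)$ across families. These queries are within distance $\sqrt3$ of each other. By (7) and (10), the divergences for $\nu$ exceed those for $\mu$ by at most $2\sqrt3\,\varepsilon\le\delta$. This proves (11) and (13).

For (12), define $\xi_j(z)=w_j+1/N+\varepsilon$. Because $w\in H$, we have $\sum_j\xi_j\ge1$ at every point of $\mathbb R^d$. On the posterior support, $\xi_j(z_{il})=\mathbf 1\{i=j\}+\varepsilon$. Applying (10) to $\alpha_j,\alpha^*_j$ in both orders gives
$$
\mathbb E_{p_j}\xi_j\le\frac1{eC}+2\varepsilon,\qquad\mathbb E_{p_j}\big[\xi_je^{-L\xi_j}\big]\ge0,
$$
where the second inequality uses $P_{\nu,\alpha_j^*}\propto e^{-L\xi_j}p_j$.

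For real $\xi$, with positive and negative parts $\xi^\pm$, we have $\xi e^{-L\xi}\le1/L-\xi^-$. Hence $\mathbb E_{p_j}\xi_j^-\le\varepsilon$, and
$$
\sum_m\min_jp_{jm}\le\sum_m\sum_jp_{jm}\,\xi_j^+(z_m)\le\frac N{eC}+3N\varepsilon\le\frac N{eC}+\delta .
$$
The queries $\beta_k,\beta_k^*$ give the same bound for the $q_k$. Proposition C.2 applies. ∎

Propositions C.1 and C.3 prove the first bound in (5) at $J=d+3$; it is trivial when $N=1$. Adding queries cannot lower the requirement.

### C.4 Many queries

We first force the proposals onto a finite grid and then count free weights.

**Proposition C.4 (forcing a coordinate).** Let $\lambda$ be a positive measure on $\mathbb R$ with atoms $s_1,\dots,s_n$ and no other mass. For sufficiently small $h>0$, every finitely supported $\nu$ with $D_\nu(kh)=D_\lambda(kh)$ for $0\le k\le2n-1$ is supported on $\{s_1,\dots,s_n\}$.

*Proof.* For $k\le2n-1$, let $G_k^h(s)$ be the $k$th forward difference of $\theta\mapsto(s-D_\lambda(\theta))e^{\theta s}$ at zero, with step $h$, divided by $h^k$. It integrates to zero under both $\lambda$ and $\nu$. With $v=(e^{hs}-1)/h$, the discrete Leibniz rule gives
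$$
G_k^h(s)=sv^k-\sum_{l\le k}A_{kl}(h)v^l,
$$
where the coefficients converge as $h\to0$. Thus $G_k^h$ converges in $C^2_{\rm loc}$ to a monic polynomial $G_k^0$ of degree $k+1$ with zero $\lambda$-integral.

We seek $P^h=G^h_{2n-1}+\sum_{k\le2n-2}b_k(h)G^h_k$ with $(P^h)'(s_i)=0$ for all $i$ and $P^h(s_i)=0$ for $i<n$. Its zero $\lambda$-integral then gives $P^h(s_n)=0$ as well. This is a square linear system. At $h=0$ it is nonsingular, because a polynomial of degree at most $2n-1$ with $n$ double zeros vanishes. It is therefore solvable for small $h$, with convergent coefficients, and $P^0=\prod_i(s-s_i)^2$.

If $|s|\ge R\ge2$ and $h\le1/R$, then $sv>0$ and $|v|\ge R/2$. In this region $P^h=sv^{2n-1}(1+O(1/R))$, uniformly in small $h$. Fix $R>\max_i|s_i|$ large enough that this is positive. On $[-R,R]$, convergence in $C^2$ and the prescribed double zeros show that $P^h>0$ away from the $s_i$ for small $h$. Now $\int P^h\,\mathrm d\nu=0$ proves the claim. ∎

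**Proposition C.5 (counting weights).** Let $S\subseteq T\subset\mathbb R^d$ be finite, and let $\ell_1,\dots,\ell_K$ be affine functions. Suppose the sets $S_j=\{z\in S:\ell_j(z)=\max_k\ell_k(z)\}$ are disjoint and each affinely spans $\mathbb R^d$. Then there are a measure $\mu$ with support $S$ and $K$ queries for which every exact measure on $T$ has at least $Kd+1$ atoms.

*Proof.* For $u\in\mathbb R^S$, let $\mu_u(\{z\})=\exp(u(z)-L\max_k\ell_k(z))$, and take $\theta_j=L\nabla\ell_j$. As $L\to\infty$, $P_{\mu_0,\theta_j}$ tends to the uniform law on $S_j$. The derivative at zero of $u\mapsto(D_{\mu_u}(\theta_j))_{j\le K}$ therefore tends to the linear map
$$
u\mapsto\big(\operatorname{Cov}_{\mathrm{Unif}(S_j)}(z,u(z))\big)_{j\le K}.
$$
This map is onto $\mathbb R^{Kd}$ by the assumptions on the $S_j$. For a fixed large $L$, the attainable means thus contain an open set. The means of measures with at most $Kd$ atoms in $T$ lie in finitely many smooth images of simplices of dimension at most $Kd-1$. These form a null set, so some $\mu_u$ has its means outside it. ∎

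*Completion of the proof of Theorem 3.* Let $n=2\lceil J^{1/d}\rceil$ and $K=J-2nd-2$. We may assume $K\ge1$. The grid $T=\{1,\dots,n\}^d$ splits into the vertex sets of $(n/2)^d\ge J$ unit cubes. Choose $K$ cubes, with centers $c_j$, and let $S$ be the union of their vertex sets. For $\ell_j(z)=c_j\cdot z-\|c_j\|^2/2$, the set $S_j$ is the vertex set of cube $j$. Take $\mu$ and $K$ queries from Proposition C.5.

Apply Proposition C.4 to each coordinate marginal of $\mu$. This adds the origin and at most $2n-1$ further queries on each axis. Finally, add the $d+1$ vertices of a simplex containing all previous queries in its interior. The total is at most $K+2nd+2=J$.

At an interior query, the vectors $\theta_j-\theta_k$ positively span $\mathbb R^d$, so domination forces $D_\nu(\theta_j)=D_j$. Every dominated measure is therefore supported on $T$ and has at least $Kd+1$ atoms. Proposition C.1 gives the second bound in (5).

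For the consequences, put $r=J/d$. Since $J^{1/d}=d^{1/d}r^{1/d}\le\frac32\sqrt r$, we obtain
$$
M^*(J,d)\ge Jd\,\big(1-6/\sqrt r-5/r\big).
$$
This proves the limit and gives $M^*\ge Jd/2$ for $r\ge169$. For $r\le169$, the first bound in (5) gives $M^*\ge d^2/16\ge Jd/2704$. ∎

### C.5 Proof of Proposition 2

Let $K=J-3$, and let $\Pi$ be the projection onto the first two coordinates. Choose distinct unit vectors $c_1,\dots,c_K$ in that coordinate plane. Near each $c_j$, choose $d+1$ affinely independent points on the cylinder $\|\Pi z\|=1$, with all projections distinct. Let $S$ be the union of these clusters. If the clusters are small enough, Proposition C.5 applies with $T=S$ and $\ell_j(z)=c_j\cdot z$. Take the resulting $\mu$, normalized to mass one, and queries $\theta_1,\dots,\theta_K$.

Consider the configurations that admit an exact probability measure with at most $Kd$ atoms in $\operatorname{conv}S$. By compactness they form a closed set, so it suffices to find one configuration outside it.

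If there were none, we could take such a measure $\nu_h$ at $(\theta_1,\dots,\theta_K,0,he_1,he_2)$ for every $h>0$. Let $\nu$ be a subsequential limit as $h\to0$. It has at most $Kd$ atoms and is exact at $\theta_1,\dots,\theta_K$ and $0$. Uniformly over probability measures $\lambda$ on $\operatorname{conv}S$,
$$
e_i\cdot\big(D_\lambda(he_i)-D_\lambda(0)\big)=h\operatorname{Var}_\lambda(e_i\cdot z)+O(h^2).
$$
Hence $\nu$ and $\mu$ have the same means and variances in the first two coordinates, and $\int\|\Pi z\|^2\,\mathrm d\nu=1$. Strict convexity and the distinct projections imply that $\|\Pi z\|<1$ on $\operatorname{conv}S\setminus S$. Thus $\nu$ is supported on $S$, contradicting Proposition C.5. ∎
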